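# The Number of Trials Needed to Distinguish Slow Linear and Pattern Learning under Non-Contingent Outcomes

Claude

*Autonomous unpublished manuscript*

# CHAPTER 1. INTRODUCTION

Yellott (1965, 1969) proved that suitably matched linear and pattern models of probability learning predict the same values for a standard class Σ of statistics when outcomes are non-contingent. His theorem leaves open what can be learned from statistics outside Σ, and in particular from the likelihood of the entire record.

This paper answers that question for slow learning, assuming a fixed outcome probability and long sessions observed at asymptote. Let the learning rate ℓ tend to zero, while the second matched parameter, κ below, tends to a positive finite limit. If the total number of trials is $o(\ell^{-2})$, no procedure distinguishes two matched models better than chance in the limit. If it is of order $\ell^{-2}$, we find the limit of the smallest possible error probability, and a test that attains it.

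## The c-θ-N Model

On trial $n$ a subject makes a prediction $A_n\in\{0,1\}$ and then sees an outcome $O_n\in\{0,1\}$. Under a *non-contingent outcome* (NCO) schedule, $O_n=1$ with probability π, independently of everything that precedes it. We fix $0<\pi<1$.

The model has parameters $c,\theta\in(0,1]$ and an integer $N\ge1$. Its state is a vector $(w_1,\dots,w_N)\in[0,1]^N$. On each trial an index $i$ is drawn uniformly, and $A_n=1$ with probability $w_i$. Independently, with probability $c$, the trial is *effective*, and $w_i$ is replaced by $(1-\theta)w_i+\theta O_n$. Nothing else changes. The cases $\theta=1$, $N=1$ and $c=1$ are the *N element*, *random trial increment* (RTI) and *N element-linear* models. Put

$$\ell=\frac{c\theta}{N},\qquad \kappa=\frac{1-c\theta}{c(2-\theta)}. \tag{1.1}$$

**Definition.** Two models are *matched* if they have the same ℓ and the same κ.

This is Yellott's matching: the two statistics from which he estimates parameters have theoretical values ℓ and ℓκ.

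Suppose two copies of a model are run with the same indices, effectiveness events and outcomes. The expectation of $N^{-1}\sum_i|w_i-\tilde w_i|$ is then multiplied by $1-\ell$ on every trial. Hence there is a unique stationary distribution, and "at asymptote" will mean that the state has this distribution.

## Previous Research

The closest result is Yellott's theorem (1965, eq. (2.4)), proved by means of the c-θ-N model, which he credits to Estes. The class Σ comprises the learning curve and the following asymptotic quantities: first order sequential probabilities, lagged response–response and outcome–response probabilities, block variances, and response probabilities after runs of outcomes. Yellott also noted that certain second order statistics separate the RTI and N element models at $\pi=\frac12$, although only slightly. I know of no later result on the best possible test.

The RTI model is due to Norman (1964). Estes and Suppes (1959) obtained linear models as limits of stimulus sampling models, and Norman (1972) developed normal approximations for the state of a slow learner. Those approximations are not comparisons of likelihoods over $\ell^{-2}$ trials. Aubert et al. (2025) give oracle inequalities for model selection from learning data, which do not evaluate the distance between the present models.

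Our proof borrows from filtering theory the linear filter of Kalman and Bucy (1961), the unnormalized conditional expectations of Zakai (1969), and the idea of approximating or expanding a nonlinear filter by means of a Gaussian one (Picard, 1991; Kurisaki, 2025, 2026). The norm in Appendix B is a truncation of Bargmann's (1961). The estimates needed for the present models are proved here.

Chapter 2 states the main theorem and derives it from one approximation lemma. Chapter 3 specializes it to the N element and RTI models and makes a comparison with non-contingent success. Appendices A and B prove the lemma.

# CHAPTER 2. THE LIMITS OF COMPARISON UNDER NON-CONTINGENT OUTCOMES

Let $\sigma=\sqrt{\pi(1-\pi)}$ and $\gamma=(1-2\pi)/\sigma$, and write

$$o_n=\frac{O_n-\pi}{\sigma},\qquad a_n=\frac{A_n-\pi}{\sigma},\qquad u_i=\frac{w_i-\pi}{\sigma}.$$

Then $o^2=1+\gamma o$ and $a^2=1+\gamma a$. We often omit the trial index, and Δ denotes the change over one trial. Let $s_1,s_2,s_3$ be the averages over $i$ of $u_i,u_i^2,u_i^3$. Put

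$$d=1/c,\qquad \alpha=2-\theta,\qquad \tau=\theta/\alpha,$$

so that $d=\kappa\alpha+\theta$. Let $u$ be the sampled $u_i$, and let $D=d$ on an effective trial and $D=0$ otherwise. Given the state, $D$, $o$ and the pair $(u,a)$ are independent, $E(a\mid u)=u$, and $ED^i=d^{i-1}$. Moreover

$$\Delta s_1=\ell X,\quad \Delta s_2=\ell Z,\qquad X=D(o-u),\quad Z=X(\theta o+\alpha u). \tag{2.1}$$

## Exact Relations

At asymptote (2.1) gives $Es_1=0$, $Es_2=\tau$ and $Es_1^2=\ell d(1+\tau)/2=\ell(\kappa+\tau)$. Given the state and $o$, the next value of $s_1$ has mean $(1-\ell)s_1+\ell o$, and its product with $a$ has mean $s_1^2+\ell(os_1-s_2)$. Iteration yields

$$E(a_n\mid\text{all outcomes})=\ell\sum_{i\ge1}(1-\ell)^{i-1}o_{n-i},\qquad E(a_na_{n+i}\mid o_n,o_{n+1},\dots)=\ell\kappa(1-\ell)^{i-1}. \tag{2.2}$$

These identities contain the asymptotic part of Yellott's theorem.

One further moment shows that the agreement is not complete. Given the state,

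$$E(aoX)=s_1,\qquad E(aoX^2)=d(\gamma s_1-2s_2),\qquad E(aoZ)=\theta\gamma s_1+2(1-\theta)s_2.$$

Therefore, at asymptote,

$$E(a_no_na_{n+1}a_{n+2})=E\{ao[(s_1+\ell X)^2-\ell(s_2+\ell Z)]\}=2\ell^2\kappa(1-\theta). \tag{2.3}$$

When $\kappa>0$, the law of three successive trials thus determines ℓ, κ and θ, and hence $c$ and $N$, at every π. What remains is to find how many trials are needed.

## The Main Theorem

For $\kappa>0$ and $0\le\theta\le1$ define

$$b=\sqrt{2\kappa},\qquad \omega=3-3\theta+\theta^2,\qquad r=\kappa\alpha,\qquad q=\frac{r-\theta(1-\theta)}{\omega},$$

$$g=\frac{\theta[(1+\alpha)q-1]}{b+\alpha},\qquad j=\frac rb\,[g+(1-\theta)q-1],$$

and the vectors

$$\mathbf A=(\gamma r,\ \gamma j,\ -2\kappa\theta),\qquad \mathbf B=(\gamma\theta,\ \gamma g,\ 2(1-\theta)\tau).$$

Put

$$\varphi_\theta(s)=e^{-2bs}\mathbf A+r\int_0^se^{-2b(s-p)-\alpha p}\,dp\;\mathbf B,\qquad I=\frac1{2b}\int_0^\infty|\varphi_{\theta'}(s)-\varphi_\theta(s)|^2\,ds. \tag{2.4}$$

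Primes refer to the second of two matched models. The third coordinate of $\varphi_\theta(0)$ is $-2\kappa\theta$, so $I>0$ exactly when $\theta\ne\theta'$.

Consider an experiment that records all responses and outcomes of $J$ independent subjects, each for $T$ trials at asymptote. Either all subjects follow the first model or all follow the second. Let Err be the minimum, over all decision rules, of the average of the two error probabilities. Thus $\mathrm{Err}=\frac12(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the data. Let Φ be the standard normal distribution function.

**Theorem.** *Fix $\pi\in(0,1)$ and $p_0>1$. Consider a sequence of matched pairs of c-θ-N models along which $\ell\to0$, κ converges in $(0,\infty)$, and θ and θ′ converge in $[0,1]$. Evaluate $I$ at these limits. If $T\ge\ell^{-p_0}$ and $JT\ell^2\to t\in[0,\infty)$, then*

$$\mathrm{Err}\longrightarrow\Phi\!\left(-\tfrac12\sqrt{tI}\right). \tag{2.5}$$

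*If instead $T\ge\ell^{-p_0}$, $JT\ell^2\to\infty$, and the limits of θ and θ′ differ, then $\mathrm{Err}\to0$.*

We use Azuma's inequality and two other standard results.

- *Martingale central limit theorem* (Hall and Heyde, 1980, Ch. 3). If the differences in a martingale array are bounded by constants tending to zero, and the sum of their conditional variances tends in probability to a constant $v$, then their sum tends in law to $\mathcal N(0,v)$.
- *Le Cam's lemmas* (van der Vaart, 1998, Ch. 6). If $\log(dR'/dR)$ tends in law under $R$ to $\mathcal N(-v/2,v)$, then under $R'$ it tends to $\mathcal N(v/2,v)$, and events of vanishing $R$-probability have vanishing $R'$-probability.

## A Forecast of the Next Response

Let $\varepsilon=\sqrt\ell$ and $L=\log(1/\ell)$. We write $O^*(\varepsilon^i)$ for a quantity bounded by $CL^C\varepsilon^i$, where $C$ is nonrandom and independent of ℓ and of the trial. Throughout, ℓ is sufficiently small. Put

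$$K=b-1,\qquad h=g+j+1-b^2/3,\qquad \mathbf C=\big((d-1)\gamma,\ \gamma h,\ -2(d-1)\tau\big).$$

The four *forecast variables* $m^0,\hat z,y,m^1$ start at zero on trial 0 and are computed from the observations by

$$\begin{aligned}
\Delta m^0&=\varepsilon(o+Ka)-\ell bm^0,\\
\Delta\hat z&=\varepsilon\,\mathbf B\cdot\xi-\ell\alpha\hat z,\\
\Delta y&=\varepsilon\,\mathbf C\cdot\xi+\ell H,\\
\Delta m^1&=\varepsilon k\eta-\ell bm^1,
\end{aligned}\tag{2.6}$$

where

$$\eta=a-\varepsilon m^0,\qquad \xi=(o,\eta,o\eta),$$

$$k=y-\hat z-K\gamma m^0,\qquad H=-2by+(d+2K)\hat z+K^2\gamma m^0.$$

Set $m=m^0+\varepsilon m^1$. Let $R$ be the law under which the outcomes are non-contingent and $A_n=1$ with conditional probability $\pi+\sigma\varepsilon m_n$. (If $|m_n|>\varepsilon^{-1/2}$, this probability is taken to be π.) Define $R'$ from the second model in the same way. Matched models have the same leading term $m^0$, and differ only in $m^1$.

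**Lemma.** *Under the assumptions of the theorem on the models, let $n_*=O(\ell^{-2})$. The first model has an initial distribution for which the law $P$ of the first $n_*$ trials satisfies $\mathrm{TV}(P,R)\to0$. With $R$-probability tending to one, the forecast variables of both models are $O^*(1)$ up to time $n_*$. The same holds with the two models interchanged.*

## Proof of the Theorem

Suppose first that $0<t<\infty$. Put $n_0=\lceil L^2/\ell\rceil$ and $n_*=J(n_0+T)$, so that $n_*\ell^2\to t$.

**The likelihood ratio.** We work under $R$, stopping all sums when a forecast variable first violates the bound in the lemma. This affects them only on an event of vanishing probability. Given the past, ξ has mean $O^*(\varepsilon^2)$, and its second moment matrix is the identity plus $O^*(\varepsilon)$.

Since $d-\theta=r$ and $r\tau=\kappa\theta$, the vector $\mathbf C-\mathbf B-\mathbf A$ does not depend on θ. Also $d+2K-2b+\alpha=r$. With $v=(m^1)'-m^1$, (2.6) therefore gives

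$$\Delta(k'-k)=\varepsilon(\mathbf A'-\mathbf A)\cdot\xi+\ell[-2b(k'-k)+r'\hat z'-r\hat z],\qquad \Delta v=\varepsilon(k'-k)\eta-\ell bv.$$

The column vector $\mathbf q=(k'-k,\hat z,\hat z')$ thus satisfies $\Delta\mathbf q=\ell\mathsf D\mathbf q+\varepsilon\mathsf N\xi$. Here $\mathsf D$ is triangular with diagonal $(-2b,-\alpha,-\alpha')$, and the first row of $e^{s\mathsf D}\mathsf N$ is $\varphi_{\theta'}(s)-\varphi_\theta(s)$. It follows that

$$\Delta(\mathbf q\mathbf q^\top)=\ell(\mathsf D\mathbf q\mathbf q^\top+\mathbf q\mathbf q^\top\mathsf D^\top+\mathsf N\mathsf N^\top)+O^*(\varepsilon^3)+\text{a martingale difference of size }O^*(\varepsilon).$$

Sum over $n<n_*$ and divide by $\ell n_*$, which is of order $\varepsilon^{-2}$. The left side and the last two terms tend to zero in mean square. So the time average $\bar{\mathsf Q}$ of $\mathbf q\mathbf q^\top$ satisfies $\mathsf D\bar{\mathsf Q}+\bar{\mathsf Q}\mathsf D^\top+\mathsf N\mathsf N^\top\to0$ in probability. Since the limit of $\mathsf D$ has negative eigenvalues,

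$$\bar{\mathsf Q}-\int_0^\infty e^{s\mathsf D}\mathsf N\mathsf N^\top e^{s\mathsf D^\top}ds\to0 .$$

In particular the average of $(k'-k)^2$ tends to $2bI$. The conditional mean of $\Delta(v^2)$ is $\ell[(k'-k)^2-2bv^2]+O^*(\varepsilon^3)$, so the same argument gives

$$\ell^2\sum_{n<n_*}v_n^2\to tI\quad\text{in probability.} \tag{2.7}$$

The conditional variance of $a_n$ is $\Gamma_n=1+\gamma\varepsilon m_n-\ell m_n^2=1+O^*(\varepsilon)$, and

$$\Lambda=\log\frac{dR'}{dR}=\sum_{n<n_*}\log(1+\Theta_n),\qquad \Theta_n=\frac{\ell v_n(a_n-\varepsilon m_n)}{\Gamma_n}. \tag{2.8}$$

The $\Theta_n$ are martingale differences of size $O^*(\ell)$. By (2.7) the sum of their conditional variances tends to $tI$. So does $\sum\Theta_n^2$, since its difference from that sum has variance $O^*(n_*\ell^4)$. Also $\sum|\Theta_n|^3\to0$. Hence Λ tends in law to $\mathcal N(-tI/2,tI)$.

The smallest average error for $R$ against $R'$ is $\frac12E_R\min(1,e^\Lambda)$, which therefore tends to $\Phi(-\frac12\sqrt{tI})$. By the lemma, the same limit holds for $P$ against $P'$.

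**The lower bound.** Divide the $n_*$ trials into $J$ stretches, each a gap of $n_0$ trials followed by a block of $T$. Condition on everything before a gap, and couple the process with a stationary copy as in Chapter 1, using common uniform variables for the responses. The two copies differ somewhere in the block with probability at most $(1-\ell)^{n_0}/\ell$.

The joint law of the blocks is consequently within $Je^{-L^2}/\ell\to0$ of the law of $J$ independent subjects at asymptote. Discarding the gaps cannot reduce the smallest error, so $\liminf\mathrm{Err}\ge\Phi(-\frac12\sqrt{tI})$.

**An optimal test.** Assume $I>0$, since otherwise guessing suffices. For each subject start (2.6) at zero. Add the logarithms of the ratios of the $R'$ and $R$ response probabilities over all trials after that subject's first $n_0$. Let $\hat\Lambda$ be the total over subjects, and choose the second model if $\hat\Lambda>0$.

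By the coupling, we may evaluate this test on the blocks of the long run. The recursions (2.6) are triangular and polynomial. Each contracts its own variable at a rate of order ℓ, and every variable is deterministically bounded by a power of $1/\varepsilon$. Taking the four recursions in turn, a restart changes the variables $n$ trials later by at most $\varepsilon^{-C}e^{-n\ell/C}$. For $n\ge n_0$ this is smaller than every power of ℓ.

The $2Jn_0$ omitted terms of (2.8) contribute $o(1)$ in $R$-probability, because $O^*(Jn_0\ell^2)=O^*(n_0/T)\to0$. Thus $\hat\Lambda-\Lambda\to0$ under $R$, and by Le Cam's lemmas also under $R'$. Both errors tend to $\Phi(-\frac12\sqrt{tI})$, and the lemma transfers this to $P$ and $P'$.

**The extreme cases.** Fix $t_1\in(0,\infty)$. If $t=0$, lengthen the sessions to $\lceil t_1/(J\ell^2)\rceil$, apply (2.5), and let $t_1\downarrow0$. If $JT\ell^2\to\infty$, keep only $J_1=\lceil t_1/(T\ell^2)\rceil$ subjects and $\lfloor t_1/(J_1\ell^2)\rfloor$ trials of each. These sessions have length at least $\min(T/2,t_1/\ell^2)-1$, so (2.5) applies with a smaller $p_0>1$. Let $t_1\uparrow\infty$. ∎

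# CHAPTER 3. THE N ELEMENT AND RTI MODELS

Consider an N element model with fixed $c<\frac23$ and $N\to\infty$. Then $\ell=c/N$ and $\kappa=(1-c)/c>\frac12$. The matched RTI model has $c'=\frac12[\ell+(1-\ell)/\kappa]$ and $\theta'=\ell/c'\to0$. These values are admissible for large $N$.

## Non-Contingent Outcomes

At $\theta=1$ we have $r=\kappa$, $g=b-1$ and $j=b(b-2)/2$. At $\theta=0$ we have $r=2\kappa$, $g=0$ and $j=b(b^2/3-1)$. The Laplace transform of $\varphi_1-\varphi_0$ at $p$ is therefore

$$\frac{\kappa}{(p+1)(p+2b)}\left(-\gamma p,\ \ \gamma\,\frac{(3-2b)p+b}{3},\ \ -2(p+1)\right).$$

A function with transform $(c_1p+c_0)/[(p+1)(p+2b)]$ has squared integral $(2bc_1^2+c_0^2)/[4b(1+2b)]$. Hence

$$I=\frac\kappa4\left[1+\frac{(1-2\pi)^2}{\pi(1-\pi)}\cdot\frac{b(8b^2-23b+36)}{36(1+2b)}\right]. \tag{3.1}$$

The least informative value of π is $\frac12$. There, for sessions as in the theorem, the total number of trials needed to reach an error probability $\Phi(-z)$, $z>0$, is

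$$JT\sim\frac{16z^2N^2}{c(1-c)}. \tag{3.2}$$

## Non-Contingent Success

Yellott proposed instead schedules in which the prediction is confirmed with a fixed probability δ. Suppose one subject, at asymptote under NCO, is switched to $\delta=1$, so that $O_n=A_n$. *For the pair of models above, the smallest error then tends to zero whenever $T\ell\to\infty$.*

To prove this, fix $t\ge1$, and let $\bar a$ be the average of $a_n$ over the first $T_1=\lfloor t/\ell\rfloor$ trials. In the N element model the state never changes, so $E(\bar a/\varepsilon)^2\le C$, with $C$ independent of $t$.

In the RTI model $x=s_1/\varepsilon$ is a martingale. Its increments are $O(\varepsilon)$, with conditional variance $\ell d'(1+\gamma s_1-s_1^2)$. Here $d'\to2\kappa$, and $Es_1^2\le C(1+t)\ell$ throughout. We have

$$\frac{\bar a}{\varepsilon}=x_0+\sum_{n<T_1}\Big(1-\frac{n+1}{T_1}\Big)\Delta x_n+\frac1{\varepsilon T_1}\sum_{n<T_1}(a_n-\varepsilon x_n).$$

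The first and last terms have second moments at most $C$. The middle term tends in law to $\mathcal N(0,2\kappa t/3)$. Choosing the RTI model when $|\bar a|>\varepsilon t^{1/4}$ thus gives errors whose upper limit is $O(t^{-1/4})$. Since $t$ is arbitrary, the claim follows.

## Conclusions and Discussion

In the setting of the theorem, the difficulty Yellott found cannot be removed by a better choice of statistics. One subject observed for $\ell^{-3/2}$ trials gives, in the limit, no information about the choice between the N element and RTI models under NCO. The same number of trials settles the choice under $\delta=1$.

The theorem is a limit result, and gives no numerical guarantee at a fixed rate such as Yellott's estimate $\ell\approx.17$. Its lower bound applies a fortiori when the parameters are unknown, but the test that attains it uses their values.

# APPENDIX A

This appendix contains the bounds and one-trial expansions needed for the lemma.

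## Constants

Put $V=K+\tau$. Since $b^2=d(1+\tau)-2\tau\ge1-\tau\ge(1-\tau)^2$, we have $0\le V\le b$. Define

$$\tau_3=\theta^2/\omega,\qquad \beta=g+\alpha\tau_3,\qquad \mu_2=d\tau_3+2K\tau+K^2,$$

$$\mu_3=d^2(1-\tau_3)-3d+2-3Kd\tau_3-3K^2\tau-K^3,$$

and define ψ by

$$b\psi=(d+2K)\beta+K^2V+\mu_3/3. \tag{a.1}$$

We need two identities:

$$(b+\alpha)\beta=(d-1)\theta+(d+K)\alpha\tau_3,\qquad h=\psi-2\beta-2KV+\mu_2. \tag{a.2}$$

The first is equivalent to $(b+\alpha)g=(d-1)\theta+(d-1-\alpha)\alpha\tau_3$. This is the definition of $g$, because $\theta+\alpha\tau_3=\theta(1+\alpha)/\omega$ and $d-\alpha\theta=\omega q$.

For the second, call its right side $h^*$. Substitution gives the first line below. The next line uses the first identity, $d-2=r-\alpha$, and $\alpha^2-\alpha+1=\omega$.

$$\begin{aligned}
b(h^*-g)&=(d-2)\beta-bg+\tfrac13(d-1)(d-2)+(d-\tfrac13d^2)\tau_3+\tfrac23K^3-bK^2\\
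&=rg+\theta-r\theta+\tfrac13(1-\tau_3)(d^2-3d+3)-\tfrac13+\tfrac23K^3-bK^2 .
\end{aligned}$$

Now $1-\tau_3=3(1-\theta)/\omega$ and $d^2-3d+3=\omega[1+r(q-1)]$. The expression becomes $bj+\frac23(1+K^3)-bK^2=b(j+1-b^2/3)$, so $h^*=h$.

## The Initial State and the Size of the Variables

Write

$$s_1=\varepsilon x,\qquad s_2=\tau+\varepsilon z,\qquad s_3=\gamma\tau_3+\varepsilon\zeta.$$

The increments of $x,z,\zeta$ are $O(\varepsilon)$. Their conditional means are $-\ell x$, $-\ell\alpha z$ and $\ell[3\theta(1-\theta)x-\omega\zeta]$. Solving these recursions shows that their stationary second moments are bounded. Hence some state has $x,z,\zeta=O(1)$.

Take an $\mathcal N(0,V)$ variable, and replace it by zero if its absolute value exceeds $L^2$. Move the state just found along a straight line toward $(0,\dots,0)$ or $(1,\dots,1)$ until $x$ equals this variable. Each coordinate moves by $O(\varepsilon L^2)$. This defines the initial distribution of the lemma, and $x_0,z_0,\zeta_0=O(L^2)$.

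Let $\mathcal H_n$ be the full history before trial $n$, including the state. Consider the variables $x,z,\zeta,m^0,\hat z,y,m^1$ in this order, followed by the forecast variables of the second model. Since $E(a\mid\mathcal H_n)=\varepsilon x$, each satisfies a recursion

$$Q_{n+1}=(1-p\ell)Q_n+\varepsilon Q_n^{(1)}+\ell Q_n^{(2)},$$

where the constant $p$ is bounded away from zero and infinity, and $Q^{(1)}$ is a martingale difference. Both $Q^{(1)}$ and $Q^{(2)}$ are bounded by a polynomial in the earlier variables.

Suppose inductively that they are at most $L^{C}$ until an earlier variable violates its bound, and stop them at that time. By Azuma's inequality, $|\varepsilon\sum_{i<n}(1-p\ell)^{n-1-i}Q_i^{(1)}|$ exceeds $L^{C+2}$ with probability at most $2e^{-L^4/C'}$. The corresponding sum of the $\ell Q_i^{(2)}$ is $O(L^C)$.

A union bound now gives a constant $C_0$ with the following property. If $\Omega_n$ is the event that all these variables have absolute value at most $L^{C_0}$ through time $n$, then

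$$P(\Omega_0)=1,\qquad P(\Omega_{n_*}^c)\le e^{-L^3}. \tag{a.3}$$

We write $\chi_n$ for the indicator of $\Omega_n$.

## Moments on One Trial

In this section and the next we work on $\Omega_n$. The symbol $E$ denotes expectation given $\mathcal H_n$, and $E_o$ also conditions on $o_n$. Put

$$e=x-m,\qquad Y=X-o-Ka .$$

Then

$$\Delta e=\varepsilon Y+\ell(bm-k\eta),\qquad E_o\eta=\varepsilon e+O^*(\varepsilon^2). \tag{a.4}$$

Given $o$ and $u$, the variable $X-o$ is independent of $a$, and its first three moments are

$$-u,\qquad (d-1)(o^2-2ou)+du^2,\qquad d^2(o-u)^3-3do(o-u)^2+3o^2(o-u)-o^3.$$

Using $a^2=1+\gamma a$ and $d-1+(d+2K)\tau+K^2=2bV$, we obtain

$$\begin{aligned}
E_oY&=-\varepsilon bx,\\
E_o(Ya)&=-V-\varepsilon(z+K\gamma x),\\
E_oY^2&=2bV+(d-1)\gamma o+\varepsilon[(d+2K)z+K^2\gamma x-2(d-1)ox],\\
E_o(Y^2a)&=\gamma\mu_2-2(d-1)\tau o+O^*(\varepsilon),\\
EY^3&=\gamma\mu_3+O^*(\varepsilon).
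\end{aligned}\tag{a.5}$$

Likewise, from $Z=D[\theta o^2+2(1-\theta)uo-\alpha u^2]$,

$$\begin{aligned}
E_oZ&=\theta\gamma o+\varepsilon[2(1-\theta)ox-\alpha z],\\
E_o(Za)&=2(1-\theta)\tau o-\alpha\gamma\tau_3+O^*(\varepsilon),\\
E(ZY)&=\gamma[(d-1)\theta+(d+K)\alpha\tau_3]+O^*(\varepsilon).
\end{aligned}$$

For $\tilde Z=Z-\mathbf B\cdot\xi$, these formulas and (a.2) give

$$\begin{aligned}
E_o\tilde Z&=O^*(\varepsilon),& E\tilde Z&=-\varepsilon(\alpha z+\gamma ge)+O^*(\varepsilon^2),\\
E_o(\tilde Za)&=-\gamma\beta+O^*(\varepsilon),& E(\tilde ZY)&=\gamma(b+\alpha)\beta+\gamma gV+O^*(\varepsilon).
\end{aligned}\tag{a.6}$$

## A Generating Function

For complex λ with $|\lambda|\le L$, and with $\partial=d/d\lambda$, define

$$G=\exp\{\lambda e-\tfrac12\lambda^2(V+\varepsilon y)-\tfrac16\varepsilon\gamma\psi\lambda^3\},\qquad f=z-\hat z-\lambda\gamma\beta,$$

$$\tilde e=\partial G/G=e-\lambda V-\varepsilon(\lambda y+\tfrac12\gamma\psi\lambda^2).$$

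A subscript $+$ denotes the value on the next trial. By (a.4),

$$G_+/G=\exp\{\varepsilon\lambda Y+\ell S-\tfrac12\varepsilon^3\lambda^2H\},\qquad S=\lambda(bm-k\eta)-\tfrac12\lambda^2\,\mathbf C\cdot\xi .$$

The exponent is $O^*(\varepsilon)$, so we may expand it and apply (a.5).

First, the terms containing $o$ cancel at order ℓ, leaving

$$E_o(G_+/G)=1-\ell b\lambda(e-\lambda V)+O^*(\varepsilon^3). \tag{a.7}$$

Since $E(YS)=(\lambda k+\frac12\lambda^2\gamma h)V+O^*(\varepsilon)$, the next order is

$$\begin{aligned}
E(G_+/G)=1-\ell b\lambda(e-\lambda V)+\varepsilon^3\Big\{&-(\lambda k+\tfrac12\lambda^2\gamma h)(e-\lambda V)\\
&+\tfrac12\lambda^2[(d+2K)z+K^2\gamma x-H]+\tfrac16\lambda^3\gamma\mu_3\Big\}+O^*(\varepsilon^4).
\end{aligned}$$

The square bracket equals $2by+(d+2K)(f+\lambda\gamma\beta)+K^2\gamma(\tilde e+\lambda V)+O^*(\varepsilon)$. Express $e-\lambda V$ in terms of $\tilde e$. The terms in $\lambda^2y$ cancel, and the constant multiples of $\lambda^3$ cancel by (a.1). Thus

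$$E(G_+/G)=1-\ell b\lambda\tilde e+\varepsilon^3\big\{[-\lambda k+\tfrac12\lambda^2\gamma(K^2-h)]\tilde e+\tfrac12\lambda^2(d+2K)f\big\}+O^*(\varepsilon^4). \tag{a.8}$$

Next,

$$E_o[(a-\varepsilon m)G_+/G]=\varepsilon(e-\lambda V)+\ell[-\lambda(z+K\gamma x+k)+\tfrac12\lambda^2\gamma(\mu_2-h)]+O^*(\varepsilon^3).$$

Here $z+K\gamma x+k=y+f+\lambda\gamma\beta+K\gamma(\tilde e+\lambda V)+O^*(\varepsilon)$. The second identity in (a.2) therefore gives

$$E_o[(a-\varepsilon m)G_+/G]=\varepsilon\tilde e-\ell\lambda(f+K\gamma\tilde e)+O^*(\varepsilon^3). \tag{a.9}$$

Finally, $\Delta f=\varepsilon\tilde Z+\ell\alpha\hat z$. Combining (a.6) with (a.7) and (a.9) yields

$$\begin{aligned}
E_o(f_+G_+/G)&=f+O^*(\varepsilon^2),\\
E(f_+G_+/G)&=f-\ell[b\lambda(f\tilde e-\gamma\beta)+\alpha f+\gamma g\tilde e]+O^*(\varepsilon^3),\\
E_o[(a-\varepsilon m)f_+G_+/G]&=\varepsilon(f\tilde e-\gamma\beta)+O^*(\varepsilon^2).
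\end{aligned}\tag{a.10}$$

Note that $f\tilde e-\gamma\beta=\partial(fG)/G$.

## The Size of the Generating Function

Expectations are unconditional again. By (a.4) and (a.5), on $\Omega_n$ the difference $e_{n+1}-(1-b\ell)e_n$ is $O^*(\varepsilon)$. Its conditional mean is $O^*(\varepsilon^3)$, and its conditional second moment is $2bV\ell+O^*(\varepsilon^3)$. For real $|p|\le4L$ it follows that

$$E[\chi_{n+1}\exp(pe_{n+1})]\le\exp\{p^2bV\ell+|p|O^*(\varepsilon^3)\}\,E[\chi_n\exp(p(1-b\ell)e_n)].$$

By symmetry of the truncation, $E\exp(pe_0)\le\exp(p^2V/2)$. Iterating and summing the geometric series gives $E[\chi_n\exp(pe_n)]\le2\exp(p^2V/2)$. Taking $p=2\operatorname{Re}\lambda$ and $p=4\operatorname{Re}\lambda$, we find

$$E(\chi_n|G_n|^2)\le C\exp(V|\lambda|^2),\qquad E(\chi_n|G_n|^4)\le\exp(CL^2). \tag{a.11}$$

# APPENDIX B

This appendix completes the proof of the lemma. The aim is to show that the conditional expectation of $G$, given the observations, is nearly constant in λ. Its derivative at zero is the conditional mean of the forecast error $e$.

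## A Norm

Let $\rho=3b/2$, so that $V<\rho<2b$. For an entire function $F=\sum F_i\lambda^i$, scalar or vector valued, put

$$\|F\|^2=\int_{|\lambda|\le L}|F|^2e^{-\rho|\lambda|^2}=\sum_iW_i|F_i|^2,\qquad W_i=\int_0^{L^2}p^ie^{-\rho p}dp .$$

Area is normalized so that the unit disc has measure one. Integration by parts gives $iW_{i-1}=\rho W_i+L^{2i}e^{-\rho L^2}$ for $i\ge1$. Hence

$$\|\partial F\|^2=\rho\langle F,\lambda\partial F\rangle+e^{-\rho L^2}\sum_ii|F_i|^2L^{2i}. \tag{b.1}$$

The last sum is the average of $\bar F\cdot\lambda\partial F$ over the circle $|\lambda|=L$. We also have

$$\|F-F(0)\|^2+|\partial F(0)|^2\le C\|\partial F\|^2. \tag{b.2}$$

## Conditioning on the Observations

Let $\mathcal F_n$ be the observed history before trial $n$, and let $M_n=dP/dR$ on $\mathcal F_n$. Let ν be the first time that $M_n>2$ or a forecast variable of either model exceeds $L^{C_0}$ in absolute value. Define

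$$\mathcal P_nQ=1_{n<\nu}\,M_n\,E_P(\chi_nQ\mid\mathcal F_n).$$

By Jensen's inequality,

$$E_R|\mathcal P_nQ|^2\le2E_P(\chi_n|Q|^2). \tag{b.3}$$

Put

$$\Psi_n=(G_n,\ \varepsilon^{1/2}f_nG_n),\qquad U_n=(U_n^{(1)},U_n^{(2)})=\mathcal P_n\Psi_n .$$

Let Π be the orthogonal projection that removes the constant term of the first component, and set

$$\mathcal E_n=E_R\|\Pi U_n\|^2,\qquad \mathcal D_n=E_R\big(\|\partial U_n\|^2+\|U_n^{(2)}\|^2\big).$$

By (b.2), $\mathcal E_n\le C\mathcal D_n$. The choice of initial distribution gives $U_0^{(1)}=1+O^*(\varepsilon)$ for $|\lambda|\le L$. Together with (a.11), this shows that $\mathcal E_0=O^*(\varepsilon)$.

On $\{n<\nu\}$ let $\hat\eta=(a_n-\varepsilon m_n)/\sqrt{\Gamma_n}$. Under $R$, given $\mathcal F_n$, the four functions

$$\iota_0=1,\qquad\iota_1=\hat\eta,\qquad\iota_2=o_n,\qquad\iota_3=o_n\hat\eta$$

are bounded and form an orthonormal basis for functions of $(A_n,O_n)$. Let $\tilde U_{n+1}$ be defined like $U_{n+1}$, with $1_{n<\nu}$ in place of $1_{n+1<\nu}$. By Bayes' formula its coefficients in this basis are

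$$E_R(\iota_i\tilde U_{n+1}\mid\mathcal F_n)=\mathcal P_n(\chi_{n+1}\iota_i\Psi_{n+1}).$$

On $\Omega_n$ we have $|\Psi_{n+1}|\le O^*(1)|G_n|$. By (b.3), (a.3), (a.11) and the Cauchy–Schwarz inequality, dropping $\chi_{n+1}$ changes these coefficients by less than every power of ℓ in mean square norm.

Now apply (a.7)–(a.10), recalling that $\Gamma_n^{-1/2}=1+O^*(\varepsilon)$ is $\mathcal F_n$-measurable. The four coefficients take the form

$$U_n-\ell\big[b\lambda\partial U_n+\alpha(0,U_n^{(2)})\big]+\mathcal R_0,\qquad \varepsilon\,\partial U_n+\mathcal R_1,\qquad \mathcal R_2,\qquad\mathcal R_3. \tag{b.4}$$

Apart from the negligible change just made, the remainders have two kinds of terms.

- There are multiples of $\partial U_n^{(1)}$ and $U_n^{(2)}$ with $\mathcal F_n$-measurable coefficients. These coefficients are $O^*(\varepsilon^{5/2})$ in $\mathcal R_0$, and $O^*(\varepsilon^{3/2})$ in the others.
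- There are images under $\mathcal P_n$ of expansion errors. These errors are $O^*(\varepsilon^{7/2})|G_n|$ in $\mathcal R_0$, and $O^*(\varepsilon^{5/2})|G_n|$ in the others.

By (b.3), (a.11) and $\rho-V\ge b/2$, we obtain

$$E_R\|\mathcal R_0\|^2\le O^*(\varepsilon^5)(\mathcal D_n+\varepsilon^2),\qquad E_R\|\mathcal R_i\|^2\le O^*(\varepsilon^3)(\mathcal D_n+\varepsilon^2)\quad(i=1,2,3).$$

We have $\|\Pi U_{n+1}\|\le\|\Pi\tilde U_{n+1}\|$. Parseval's identity applied to (b.4) therefore gives

$$\mathcal E_{n+1}\le\mathcal E_n-\ell E_R\Big[2b\langle U_n,\lambda\partial U_n\rangle+2\alpha\|U_n^{(2)}\|^2-\|\partial U_n\|^2\Big]+O^*(\varepsilon^{5/2})(\mathcal D_n+\varepsilon^2).$$

On $\Omega_n$ both $|\Psi_n|$ and $|\partial\Psi_n|$ are $O^*(1)|G_n|$. For $F=U_n$, the last term of (b.1) thus has expectation $O^*(1)e^{-(\rho-V)L^2}$, which is smaller than every power of ℓ. Since $2b/\rho=4/3$ and $\alpha\ge1$, it follows that

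$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac14\ell\,\mathcal D_n+O^*(\varepsilon^{9/2}).$$

Summing over the $n_*=O(\varepsilon^{-4})$ trials gives

$$\ell\sum_{n<n_*}\mathcal D_n=O^*(\varepsilon^{1/2})\to0. \tag{b.5}$$

## Total Variation

Under $P$ the outcome is independent of the response and the past, and $E_P(a_n-\varepsilon m_n\mid\mathcal H_n)=\varepsilon e_n$. Expanding $M_{n+1}$ in the same basis gives, on $\{n<\nu\}$,

$$M_{n+1}-M_n=\hat\eta\,\varepsilon\,\Gamma_n^{-1/2}M_nE_P(e_n\mid\mathcal F_n).$$

On this event $|e_n|\le C/\varepsilon$. By (a.3) and $M_n\le2$, the quantity $1_{n<\nu}M_nE_P(e_n\mid\mathcal F_n)$ differs from $\mathcal P_ne_n=\partial U_n^{(1)}(0)$ by less than every power of ℓ in mean square under $R$. Since $M$ is an $R$-martingale, (b.2) and (b.5) imply

$$E_R(M_{n_*\wedge\nu}-1)^2\le C\ell\sum_{n<n_*}\mathcal D_n+o(1)\to0.$$

So the total variation distance between $P$ and $R$ on $\mathcal F_{n_*\wedge\nu}$ tends to zero.

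Stopping by time $n_*$ because $M_n>2$ has vanishing $R$-probability, by Chebyshev's inequality. Stopping because of a forecast variable has vanishing $P$-probability, by (a.3). Both events belong to $\mathcal F_{n_*\wedge\nu}$, so both have vanishing probability under both laws. Hence $\mathrm{TV}(P,R)\to0$ on $\mathcal F_{n_*}$, and $R(\nu\le n_*)\to0$. These are the two assertions of the lemma, and the argument is symmetric in the two models. ∎
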